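# Support Selection by Penalty and Regularization Methods for Cardinality-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the general penalty method and the general regularization method of Broesamle for cardinality-constrained optimization problems. Both depend on a function $\phi(x,y)$, whose choice has no effect on their known convergence theory. We ask whether $\phi$ can be chosen so that the branch of KKT points issuing from the unconstrained minimizer leads to the optimal support, at least for diagonal quadratic objectives. An explicit selection rule shows that the penalty term $\sum_i x_i^2y_i^2$ ranks the variables by a wrong criterion and loses a factor $\sqrt\kappa$ in the worst case, where $\kappa$ is the condition number. We then construct functions with logarithmic level curves that select the optimal support of every diagonal problem without ties whose unconstrained minimizer lies in a prescribed box. They also lead to global minimizers of coupled problems under scale-invariant separation conditions. Finally, we prove that logarithmic level curves are necessary for a locally uniform selection of the optimal support, provided $\phi$ is smooth and, for the penalty method, satisfies $\phi_{yy}>0$ and $\phi_y(\cdot,0)=0$. Within this class, the box cannot be dispensed with, and no semialgebraic or analytic function has the property.

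**Keywords:** Cardinality constraint, Penalty method, Regularization method, Continuation, Support selection, Scaling

## 1 Introduction

This paper concerns the quality of the points that continuous methods compute for cardinality-constrained optimization problems (CCOPs). Such problems model, for example, best subset selection and sparse portfolio selection; see the survey [1].

We write $e$ for the all-ones vector, $\operatorname{supp}(x)$ for the set of indices with $x_i\ne0$, and $\|x\|_0$ for its size. The vector $c_T$ agrees with $c$ on $T$ and vanishes elsewhere, and $b_{(1)}\ge\dots\ge b_{(n)}$ are the entries of $b$ in decreasing order. We consider

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad\|x\|_0\le S,\tag{CCOP}$$

where $1\le S<n$, the function $f$ is convex and continuously differentiable, and $X\subseteq\mathbb R^n$ is closed and convex.

The continuous reformulation of [2] replaces the cardinality constraint by

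$$x_iy_i=0\ \ (i=1,\dots,n),\qquad y\in Y:=\{y\in[0,1]^n: e^Ty\ge n-S\}.$$

Regularization methods for it were developed in [2, 3]. Broesamle [4] introduced a general penalty method and a general regularization method, both built from a function $\phi(x_i,y_i)$. For every $\phi$ satisfying a structural condition, he proved that feasible limits of KKT points are M-stationary under CC-MFCQ. In his experiments the choice of $\phi$ matters considerably, and the penalty term $\sum_ix_i^2y_i^2$ performs best overall.

A CCOP usually has many local minimizers, and stationarity does not tell us which one is found. The finer results known to us are local [5, 6], strengthen the stationarity concept [7], or presuppose global solutions of the subproblems, as in [4, Theorem 4.4] and [8]. We therefore test the methods on the simplest problems with many local minimizers,

$$f(x)=\frac12\sum_{i=1}^n a_i(x_i-c_i)^2,\qquad X=\mathbb R^n,\qquad a_i>0,\quad c_i\neq0.\tag{DIAG}$$

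These are solved by sorting the numbers $a_ic_i^2$. Our question is: *for which functions $\phi$ do the methods sort correctly?* To make it independent of a solver, we follow the connected set of KKT points that issues from the unconstrained minimizer, which we call the main branch. We obtain the following answers.

1. The standard choices fail. The term $\sum_ix_i^2y_i^2$ sorts by $a_ic_i^4$, and the Scholtes-type regularization sorts by $a_i|c_i|^3$ (Corollary 3.7).
2. Correct choices exist. For $|x|\le M$ they are given by $y(|x|/2M)^{p/y}$ for the penalty method and by $(|x|/2M)^{p/y}$ for the regularization method, with $p\ge2$. They sort correctly whenever $\|c\|_\infty<M$, whatever the condition number (Theorem 4.2). Their guarantees extend to coupled problems with a separated support (Theorems 4.3 and 4.4).
3. The shape of these functions is forced. Suppose a smooth $\phi$ sorts correctly, locally uniformly in the data, and is convex in $y$ in the sense of Section 5 if it is used as a penalty term. Then $\phi$, or $\phi_y$ for the penalty method, has logarithmic level curves, and $\phi$ admits no Hölder error bound (Theorem 5.1).

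The notion of a main branch is taken from Zhang [9], who uses it for the minimax concave penalty. Paths of concave penalties for orthogonal designs are described in [10], and a convergence analysis of a smoothed $\ell_0$ continuation under restricted isometry is given in [11]. Logarithmic surrogates of $\|x\|_0$ are classical [12, 13], and it is folklore that rescaling the variables changes $\sum_i\ln|x_i|$ only by a constant. To our knowledge, the selection rule for the continuous reformulation, the logarithmic members of the class of [4], and the converse statement are new.

Section 2 recalls the two methods and defines the main branch. Section 3 derives the selection rule, Section 4 treats the logarithmic functions, and Section 5 proves the converse.

## 2 Preliminaries

We first collect the properties of the subproblems that are needed later, and then make the question precise.

### 2.1 The penalty and regularization subproblems

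The following is [4, Condition 3.1], restricted to the values of $y$ that occur in the subproblems. We assume it throughout.

**Condition 2.1** *The function $\phi:\mathbb R\times[0,1]\to[0,\infty)$ is continuously differentiable, and:*

A) *$\phi(x,y)=0$ if and only if $xy=0$.*

B) *$\phi_x(x,0)=0$ and $\phi_y(0,y)=0$. If $xy\neq0$, then $\phi_x(x,y)\ne0$ and $\phi_y(x,y)>0$.*

C) *Along points with $xy\ne0$, the ratio $\omega:=\phi_x/\phi_y$ tends to $0$ at every $(x^*,0)$ with $x^*\neq0$, and $1/\omega$ tends to $0$ at every $(0,y^*)$ with $y^*>0$.*

For $y>0$, the derivative $\phi_x(x,y)$ has the sign of $x$, and $\phi_x(0,y)=0$. By C) and compactness, for every $\varepsilon\in(0,1)$,

$$\omega\text{ is bounded on }[\varepsilon,1/\varepsilon]\times(0,1],\qquad 1/\omega\text{ is bounded on }(0,1/\varepsilon]\times[\varepsilon,1].\tag{1}$$

With $\Phi(x,y)=\sum_i\phi(x_i,y_i)$, the subproblems of [4] are

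$$\min_{x\in X,\ y\in Y}\ f(x)+\rho\,\Phi(x,y),\tag{PEN($\rho$)}$$

$$\min_{x\in X,\ y\in Y}\ f(x)\quad\text{s.t.}\quad\phi(x_i,y_i)\le t,\quad i=1,\dots,n.\tag{REG($t$)}$$

A feasible point $(x,y)$ is a *KKT point* if there are $\theta\in\mathbb R^n_{\ge0}$, $\delta\ge0$ and $\nu\in\mathbb R^n$ with

$$(\nabla f(x)+\gamma)^T(z-x)\ge0\ \text{ for all }z\in X,\qquad\text{where }\gamma_i:=\theta_i\phi_x(x_i,y_i),\tag{2}$$

$$\theta_i\phi_y(x_i,y_i)+\nu_i=\delta\ \text{ for all }i,\qquad\delta\,(e^Ty-n+S)=0.\tag{3}$$

Here $\nu_i\le0$ if $y_i<1$, and $\nu_i\ge0$ if $y_i>0$. For PEN($\rho$) we require $\theta_i=\rho$, and for REG($t$) we require $\theta_i(\phi(x_i,y_i)-t)=0$. Note that $\gamma_ix_i\ge0$.

**Lemma 2.2** *Let a feasible point $(x,y)$ satisfy (3). For the penalty method, assume $\phi_y(\cdot,0)=0$.*

a) *If $\delta=0$, then $\gamma=0$, and for the penalty method $\Phi(x,y)=0$.*

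b) *If $\delta>0$, then $e^Ty=n-S$, all $y_i$ are positive, and $B:=\{i:y_i<1\}$ has at least $S+1$ elements.*

*Proof* a) If $x_iy_i\neq0$, then $\nu_i\ge0$ and $\phi_y>0$, so (3) forces $\theta_i=0$. Both claims follow.

b) If $y_i=0$, then $\theta_i\phi_y(x_i,y_i)=0$ for both methods, which gives the contradiction $\nu_i=\delta>0$. Hence $S=\sum_{i\in B}(1-y_i)<|B|$. □

### 2.2 The main branch

From now on, except in Theorem 4.4, we let $X=\mathbb R^n$ and assume that $f$ is strictly convex with minimizer $c$. Then (2) reads $\gamma=-\nabla f(x)$. We put $r=\rho$ for the penalty method and $r=1/t$ for the regularization method.

**Definition 2.3** Let $\mathcal K$ consist of $(c,0)$ and of all $(x,r)$ with $r>0$ such that $(x,y)$ is a KKT point of the subproblem with parameter $r$ for some $y$. The *main branch* $\mathcal B$ is the connected component of $\mathcal K$ containing $(c,0)$. An *end* of $\mathcal B$ is a limit of points $x^k$ with $(x^k,r^k)\in\mathcal B$ and $r^k\to\infty$.

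The main branch may turn back in $r$. To see that it has an end, we use Browder's theorem [14]. It states that if $K\subset\mathbb R^m$ is nonempty, compact and convex and $\Gamma:K\times[0,\bar r]\to K$ is continuous, then $\{(z,r):\Gamma(z,r)=z\}$ has a connected subset meeting both $r=0$ and $r=\bar r$.

**Proposition 2.4** *Every $(x,r)\in\mathcal K$ satisfies $f(x)\le f(0)$. If $(x^k,r^k)\in\mathcal K$ and $r^k\to\infty$, then every accumulation point $x^*$ of $(x^k)$ satisfies $\|x^*\|_0\le S$. The main branch contains a point for every $r\ge0$.*

*Proof* From $\nabla f(x)^Tx=-\gamma^Tx\le0$ and convexity we get $f(x)\le f(0)$. In particular, the $x^k$ are bounded. For the regularization method, $\phi(x_i^k,y_i^k)\to0$. For the penalty method, $\phi_x(x_i^k,y_i^k)=-\partial_if(x^k)/\rho^k\to0$. In both cases, accumulation points satisfy $x_i^*y_i^*=0$ and $y^*\in Y$, so $\|x^*\|_0\le S$.

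For the penalty method, let $U$ be a closed ball whose interior contains $\{f\le f(0)\}$. Apply Browder's theorem to the projected gradient map of $f+\rho\Phi$ on $U\times Y$. A fixed point satisfies (2) with $z=0$, so $f(x)\le f(0)$ and $x$ is interior to $U$. It is therefore a KKT point if $\rho>0$, and $x=c$ if $\rho=0$.

For the regularization method, let $x(y,r)$ minimize $f$ over the box $\{x:r\phi(x_i,y_i)\le1\ \forall i\}$. The box has a closed graph in $(y,r)$, and multiplying any of its points by a factor in $(0,1)$ makes all inequalities strict. Since the minimizer is unique and lies in $U$, it is continuous in $(y,r)$. The multipliers $\theta_i$ equal $-\partial_if/\phi_x$ near an active constraint and $0$ near an inactive one, so they are continuous too. Apply Browder's theorem to the map that projects $y-(\theta_i\phi_y)_i$ onto $Y$. Its fixed points yield KKT points for $r>0$, and $x(y,0)=c$. □

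An implementation stops at a finite parameter and keeps the $S$ largest entries. This suggests the following definition.

**Definition 2.5** Let $0<M\le\infty$. A method is *$M$-faithful* if the following holds for all $n$ and $S$. For every compact set of data $(a,c)$ with $a_i>0$ and $0<|c_i|<M$, there is $\bar r$ such that each instance of (DIAG) in this set with a unique optimal support $T$ satisfies

$$\min_{i\in T}|x_i|>\max_{j\notin T}|x_j|\qquad\text{for all }(x,r)\in\mathcal B\text{ with }r\ge\bar r.$$

## 3 A selection rule

For a large class of functions $\phi$, the KKT conditions contain a relation that is free of $y$ and of the parameter. It determines the end of the main branch when $f$ is separable.

### 3.1 Functions with a profile

**Definition 3.1** Let $u,\psi:[0,\infty)\to[0,\infty)$ be continuous, vanish at $0$, and have positive continuous derivatives on $(0,\infty)$. We say that $\phi$ has the *profile* $u$ if

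$$\phi(x,y)=\psi(y\,u(|x|))\quad\text{(regularization method)},\qquad\phi_y(x,y)=\psi(y\,u(|x|))\quad\text{(penalty method)}.$$

The *weight* of $\phi$ is $w:=u^2/u'$.

Put $s=y\,u(|x|)$ and $g(s):=s\psi(s)-\int_0^s\psi$. The function $g$ is strictly increasing. For the penalty method we have $\phi=u^{-1}\int_0^s\psi$, and differentiation gives

$$w(|x|)\,|\phi_x|=s\,\phi_y\quad\text{(regularization method)},\qquad w(|x|)\,|\phi_x|=g(s)\quad\text{(penalty method)}.\tag{4}$$

In both cases $w\le s/|\omega|$. By Condition 2.1 C), $w$ therefore extends continuously by $w(0)=0$.

**Example 3.2** Let $p,q>1$. The function $|x|^py^q$ has the profile $u(\xi)=\xi^\alpha$, with $\alpha=p/q$ for the regularization method and $\alpha=p/(q-1)$ for the penalty method. Its weight is $\xi^{1+\alpha}/\alpha$. The method QUAD-PEN of [4], with $\phi=x^2y^2$, has $\alpha=2$. The regularization with $\phi=x^2y^2$ is the Scholtes-type regularization of [3] and has $\alpha=1$.

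### 3.2 Properties of the subproblems

**Lemma 3.3** *Let $\phi$ have a profile, and let a feasible point $(x,y)$ satisfy (3). Put $R_i:=w(|x_i|)|\gamma_i|$ and $\lambda:=\max_iR_i$. Then $R_i=\lambda$ for at least $S+1$ indices. If $\delta>0$, these include all $i\in B$.*

*Proof* If $\delta=0$, all $R_i$ vanish. Let $\delta>0$ and $s_i=y_iu(|x_i|)$. By Lemma 2.2, $\theta_i\phi_y(x_i,y_i)\le\delta$ for all $i$, with equality on $B$.

For the penalty method, this says $\rho\psi(s_i)\le\delta$ with equality on $B$, and $R_i=\rho g(s_i)$ by (4). For the regularization method, $s_i\le\psi^{-1}(t)$, with equality on $B$ because $\theta_i>0$ there. By (4), $R_i=s_i\theta_i\phi_y\le\psi^{-1}(t)\delta$, with equality on $B$. □

**Lemma 3.4** *Let $\phi$ have a profile, $(x^k,r^k)\in\mathcal K$ and $r^k\to\infty$. Suppose that $|T|=S$ and that $x_i^k$ stays away from $0$ for all $i\in T$. Then $x^k$ converges to the minimizer of $f$ on $\{x:\operatorname{supp}(x)\subseteq T\}$.*

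*Proof* By Proposition 2.4, $x_j^k\to0$ for $j\notin T$. Lemma 3.3 gives $\lambda^k=\max_{j\notin T}R_j^k\to0$. Hence $\partial_if(x^k)\to0$ for $i\in T$, and strict convexity yields the claim. □

### 3.3 Convergence results

Let $f(x)=\sum_if_i(x_i)$ be separable, with $c_i\ne0$ for all $i$. We define the *score* of the $i$-th variable by

$$\sigma_i:=\max\{w(|\xi|)\,|f_i'(\xi)|:\ \xi\text{ lies between }0\text{ and }c_i\}.$$

**Theorem 3.5** *Let $\phi$ have a profile, let $f$ be separable, and assume $\sigma_{(S)}>\sigma_{(S+1)}$. Let $T$ index the $S$ largest scores. Then $c_T$ is the only end of the main branch. If $i\in T$ and $\sigma_i$ is attained at $\xi_i$, then $|x_i|>|\xi_i|$ along the whole branch.*

*Proof* At a KKT point, $f_i'(x_i)x_i\le0$, so $x_i$ lies between $0$ and $c_i$ and $R_i\le\sigma_i$. Lemma 3.3 gives

$$\lambda\le\sigma_{(S+1)}.\tag{5}$$

Hence $x_i\neq\xi_i$ for $i\in T$. The branch is connected and contains $(c,0)$, so $|x_i|>|\xi_i|>0$ on it. Now apply Lemma 3.4. □

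The same support is selected by a warm-started penalty method, provided the growth factor of $\rho$ is smaller than the gap between the scores.

**Theorem 3.6** *Consider the penalty method under the assumptions of Theorem 3.5, with $\phi$ convex in $x$ for $|x|\le\|c\|_\infty$. Let $1<\beta<\sigma_{(S)}/\sigma_{(S+1)}$, and let $\rho^k\to\infty$ satisfy*

$$\rho^{k+1}\le\beta\rho^k,\qquad\rho^0g(u(\|c\|_\infty))\le\beta\sigma_{(S+1)}.$$

*Treat PEN($\rho^k$) by exact alternating minimization over $x$ and $y$, starting from $y^{k-1}$, where $y^{-1}\in Y$ is arbitrary. Let $(x^k,y^k)$ be any accumulation point of this inner iteration. Then $x^k\to c_T$.*

*Proof* Since $\phi$ is even in $x$, we may assume $c>0$. Put $\Lambda=\beta\sigma_{(S+1)}$. For $i\in T$, let $\xi_i$ be the largest point of $(0,c_i)$ with $w(\xi_i)|f_i'(\xi_i)|=\Lambda$. Call $y$ *safe for $\rho$* if $\rho g(y_iu(\xi_i))\le\Lambda$ for all $i\in T$. Every $y\in Y$ is safe for $\rho^0$.

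Let $y$ be safe for $\rho$, let $x$ result from the $x$-step, and let $y^+$ result from the subsequent $y$-step. Then $0<x_i\le c_i$. For $i\in T$, the function $f_i+\rho\phi(\cdot,y_i)$ is strictly convex on $[0,c_i]$, and by (4) its derivative at $\xi_i$ is nonpositive. Hence $x_i\ge\xi_i$. It follows that

$$\rho g(y_iu(x_i))=w(x_i)|f_i'(x_i)|\le\Lambda\qquad\text{for all }i,$$

by the choice of $\xi_i$ if $i\in T$, and by $\sigma_i\le\Lambda$ otherwise.

The pair $(x,y^+)$ satisfies (3), and $\delta>0$ because $\Phi(x,y^+)>0$. On its set $B$ we have $\sum_By_j\ge|B|-S=\sum_By_j^+$, so $y_j^+\le y_j$ for some $j\in B$. By Lemma 3.3,

$$\rho g(y_i^+u(x_i))\le\rho g(y_j^+u(x_j))\le\Lambda\qquad\text{for all }i.$$

Since $x_i\ge\xi_i$ on $T$, the vector $y^+$ is safe for $\rho$.

Thus, if $y^{k-1}$ is safe for $\rho^k$, then $x_i^k\ge\xi_i$ on $T$. The inner objective values decrease, so $(x^k,y^k)$ is optimal in each block and hence a KKT point. By (5), $\rho^kg(y_i^ku(x_i^k))\le\Lambda/\beta$, so $y^k$ is safe for $\rho^{k+1}$. Induction and Lemma 3.4 complete the proof. □

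**Corollary 3.7** *Let $\phi$ have the profile $\xi^\alpha$. For (DIAG), the scores are proportional to $a_i|c_i|^{2+\alpha}$. If $\sigma_{(S)}>\sigma_{(S+1)}$, then the end $x^*$ and the optimal value $f_{\rm opt}$ satisfy*

$$f(x^*)\le\kappa^{\alpha/(2+\alpha)}f_{\rm opt},\qquad\kappa:=\max_ia_i/\min_ia_i.$$

*The factor is best possible for every $\kappa$. It equals $\kappa^{1/2}$ for QUAD-PEN and $\kappa^{1/3}$ for the Scholtes-type regularization.*

*Proof* The formula for the scores follows by substituting $\xi=c_i\xi'$. Pair each index $i$ of an optimal support that is missing from $T$ with an index $j\in T$ outside this support. Then

$$\frac{a_ic_i^2}{a_jc_j^2}=\Big(\frac{a_i}{a_j}\Big)^{\frac\alpha{2+\alpha}}\Big(\frac{\sigma_i}{\sigma_j}\Big)^{\frac2{2+\alpha}}\le\kappa^{\frac{\alpha}{2+\alpha}},$$

and summation gives the bound. It is approached for $n=2$, $S=1$, $a=(1,\kappa)$ and $\sigma_2\uparrow\sigma_1$. □

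For the mean-variance objective $\frac12x^TQx-\mu^Tx$ with diagonal $Q$ and $\mu>0$, the optimal portfolio ranks the assets by their Sharpe ratios $\mu_i/Q_{ii}^{1/2}$. QUAD-PEN ranks them by $\mu_i/Q_{ii}^{3/4}$ instead.

**Example 3.8** Let $S=1$ and $f(x)=100(x_1-1)^2+10^5(100x_2-1)^2$. For QUAD-PEN, $g(s)=s^2$, $\sigma_1=2700/256$ and $\sigma_2=\sigma_1/10$. Theorem 3.6 applies with $\rho^0=2$ and $\rho^{k+1}=2\rho^k$, a schedule used in [4]. From every starting point, the iterates converge to $(1,0)$ with value $10^5$. The optimal value is $100$.

## 4 Logarithmic functions

Corollary 3.7 points to the limit $\alpha\downarrow0$, that is, to the weight $w(\xi)=\xi$. We show that this weight is attained within Condition 2.1 on any bounded interval.

### 4.1 Penalty term and regularization function

Fix $0<M<\infty$ and $p\ge2$. Let $v:[0,\infty)\to[0,1)$ be smooth, with $v'>0$ and $v(\xi)=\xi/(2M)$ for $\xi\le M$. We define

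$$\phi^{\rm reg}(x,y)=v(|x|)^{p/y},\qquad\phi^{\rm pen}(x,y)=y\,v(|x|)^{p/y},$$

both with value $0$ for $y=0$. We use $\phi^{\rm reg}$ in the regularization method and $\phi^{\rm pen}$ in the penalty method. For $t<1$, eliminating $y$ from REG($t$) leaves the single constraint $\prod_i\max\{v(|x_i|),t^{1/p}\}\le t^{(n-S)/p}$.

**Theorem 4.1** *Both functions satisfy Condition 2.1 and have the profile $u=1/\ln(1/v)$. Their weight is $w(\xi)=\xi$ for $\xi\le M$. Moreover, $\phi^{\rm pen}$ is convex in $y$, and it is convex in $x$ for $|x|\le M$.*

*Proof* For $xy\ne0$, put $\ell=\ln(1/v(|x|))$ and $s=y/\ell$. Then $\phi^{\rm reg}=\exp(-p/s)$. Since $1/v\le\exp(1/s)$,

$$\phi^{\rm reg}_y=\frac p{\ell s^2}\exp\Big(-\frac ps\Big),\qquad|\phi^{\rm reg}_x|=\frac{pv'}{\ell sv}\exp\Big(-\frac ps\Big)\le\frac{pv'}{\ell s}\exp\Big(-\frac{p-1}s\Big).$$

On bounded sets, $\ell$ stays away from $0$, and $s\to0$ as $xy\to0$. Hence $\phi^{\rm reg}$ and its gradient tend to $0$ at the axes. Both functions are therefore continuously differentiable and satisfy A) and B). Part C) follows from

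$$|\omega^{\rm reg}|=\frac{yv'}{v\ell},\qquad|\omega^{\rm pen}|=\frac{p\,y\,v'}{v(y+p\ell)},$$

because $v\ell\to0$ as $x\to0$.

We have $\phi^{\rm pen}_y=(1+p/s)\exp(-p/s)$, whose derivative in $s$ is $p^2s^{-3}\exp(-p/s)>0$. This gives the profile and the convexity in $y$. Finally, $w=v/v'$, and convexity in $x$ follows from $p/y\ge2$. □

### 4.2 Separable problems

**Theorem 4.2** *Use the function $\phi^{\rm pen}$ or $\phi^{\rm reg}$.*

a) *The method is $M$-faithful. If $\|c\|_\infty\le M$ and (DIAG) has a unique optimal support, then the global minimizer is the only end of the main branch.*

b) *Let $f$ be separable and twice continuously differentiable, with $0<|c_i|\le M$ and $\sigma_{(S)}>\sigma_{(S+1)}$. Suppose that, for each $i$, the values of $f_i''$ between $0$ and $c_i$ differ by a factor of at most $K$. Then the end $x^*$ satisfies*

$$f(x^*)-f(c)\le\frac{4+\ln K}{2+2K^{-1/2}}\,\big(f_{\rm opt}-f(c)\big).$$

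*Proof* a) The score $\sigma_i=a_ic_i^2/4$ is attained at $c_i/2$. By Theorem 3.5, the end is the global minimizer, and $|x_i|>|c_i|/2$ on $T$ along the branch.

If faithfulness failed on a compact set, there would be convergent data with a common optimal support $T$ and points $(x^k,r^k)$ on their branches, with $r^k\to\infty$, that violate Definition 2.5. The proof of Proposition 2.4 applies to convergent data as well, so accumulation points of $(x^k)$ have at most $S$ nonzero entries. Their support is therefore $T$, a contradiction.

b) We compare $\sigma_i$ with $G_i:=f_i(0)-f_i(c_i)$. Normalize $f_i$ so that $c_i>0$ and $\sigma_i=1$. Let $D=|f_i'|$ on $[0,c_i]$ and $D=0$ beyond, so that $G_i=\int_0^\infty D$ and $D(\xi)\le1/\xi$. On $[0,c_i]$, the slope of $D$ lies in an interval $[-L,-\mu]$ with $L=K\mu$.

The integrals of $D$ over $[0,L^{-1/2}]$, $[L^{-1/2},\mu^{-1/2}]$ and $[\mu^{-1/2},\infty)$ are thus at most $\frac32$, $\frac12\ln K$ and $\frac12$. At a point $\xi_0$ with $D(\xi_0)=1/\xi_0$, the same slope bounds give

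$$G_i\ge1+\frac{\mu\xi_0^2}2+\frac1{2L\xi_0^2}\ge1+K^{-1/2}.$$

Hence $(1+K^{-1/2})\sigma_i\le G_i\le(2+\frac12\ln K)\sigma_i$. Now pair indices as in Corollary 3.7. □

Theorem 3.6 applies to $\phi^{\rm pen}$, so the warm-started method finds the same points under the assumptions made there on $\rho^k$.

### 4.3 Coupled problems

The products $R_i=x_i\gamma_i$ do not change when variables are rescaled. For this reason, the hypotheses of the next two results are invariant under rescaling, apart from the bound $M$.

**Theorem 4.3** *Let $f(x)=\frac12(x-c)^TH(x-c)$ with $H$ positive definite, and let $\{f\le f(0)\}\subseteq[-M,M]^n$. Put*

$$b_i=\sqrt{H_{ii}}\,|c_i|,\qquad\vartheta=\max_i\sum_{j\ne i}\frac{|H_{ij}|}{\sqrt{H_{ii}H_{jj}}}.$$

*If $(1-2\vartheta)b_{(S)}>b_{(S+1)}$, then, for $\phi^{\rm pen}$ and $\phi^{\rm reg}$, the only end of the main branch is the global minimizer of (CCOP).*

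*Proof* By Proposition 2.4, $R_i=x_i\gamma_i$ at all KKT points. We only use these products and the identity $\gamma=H(c-x)$, so we may rescale to $H_{ii}=1$ and $c=b\ge0$. Let $T$ index the $S$ largest $c_i$, and put $d=b_{(S)}$ and $d_1=(1+\vartheta)d/2$. Consider the open box

$$U=\{x:\ |x_i-c_i|<d_1\ (i\in T),\quad|x_j-c_j|<d\ (j\notin T)\}.$$

Suppose that a KKT point lies on its boundary. Then $|\gamma_i-(c_i-x_i)|\le\vartheta d$ for all $i$. By Lemma 3.3,

$$\lambda=\max_{j\notin T}x_j\gamma_j\le\tfrac14(b_{(S+1)}+\vartheta d)^2<\tfrac14(1-\vartheta)^2d^2.$$

If $x_j=c_j\pm d$ for some $j\notin T$, or $x_i=c_i+d_1$ for some $i\in T$, then the corresponding product $x_j\gamma_j$ or $x_i\gamma_i$ is negative, which is impossible. If $x_i=c_i-d_1$ for some $i\in T$, then $x_i$ and $\gamma_i$ are both at least $(1-\vartheta)d/2$, so $R_i>\lambda$, which is also impossible. Hence the branch stays in $U$. By Lemma 3.4, its only end is the minimizer of $f$ with support in $T$.

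It remains to exclude a global minimizer $z$ with support in a set $T'\neq T$, $|T'|=S$. Let $d'=\|z-c\|_\infty\ge d$. Since $\partial_if(z)=0$ on $T'$, we have $|z_i-c_i|\le\vartheta d'$ there. Thus $d'=c_j$ for some $j\notin T'$. Choose $i\in T'\setminus T$, so that $|z_i|\le b_{(S+1)}+\vartheta d'<(1-\vartheta)d'$.

Setting $z_i$ to zero increases $f$ by $z_i^2/2$ and leaves $\|z-c\|_\infty=d'$ unchanged. At the new point, $|\partial_jf|\ge(1-\vartheta)d'$. Minimizing over the $j$-th variable then decreases $f$ by more than $z_i^2/2$, a contradiction. □

The next result allows convex constraints and any descent solver. Its hypothesis is similar in spirit to the small-residual condition of Couvreur and Bresler [15] for backward elimination.

**Theorem 4.4** *Let $f$ be convex, $X$ closed and convex, and $1<\beta\le p$. Let $z$ be feasible for (CCOP), with support $T$. Suppose that $\mathcal L=\{x\in X:f(x)\le f(z)\}$ lies in $[-M,M]^n$, and that every $x\in\mathcal L$ satisfies $x_i\ne0$ on $T$ and*

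$$\sum_{i\in T}\max\{1,z_i/x_i\}\le S+1-\beta/p.\tag{6}$$

*Let $(x^k,y^k)$ be KKT points of PEN($\rho^k$) with $\phi^{\rm pen}$, where $x^0\in\mathcal L$, $\rho^k\to\infty$ and $\rho^{k+1}\le\beta\rho^k$. Assume that the objective value of $(x^{k+1},y^{k+1})$ in PEN($\rho^{k+1}$) does not exceed that of $(x^k,y^k)$. Then every accumulation point of $(x^k)$ is feasible for (CCOP) and has value at most $f(z)$. It is a global minimizer if $z$ is.*

*Proof* We claim that every KKT point of PEN($\rho$) with $x\in\mathcal L$ satisfies

$$f(x)+\beta\rho\,\Phi(x,y)\le f(z).\tag{7}$$

For $\delta=0$ this follows from Lemma 2.2 a), so let $\delta>0$. Put $\Sigma=\sum_{j\notin T}R_j$ and $m=S+1-|T|$. Lemma 3.3 gives $\Sigma\ge m\lambda$.

The definition of $\phi^{\rm pen}$ yields $p\rho\,\phi(x_i,y_i)=y_iR_i$. Since $R_i=\lambda$ on $B$ and $\sum_i(1-y_i)=S$,

$$p\rho\,\Phi(x,y)=\sum_iR_i-S\lambda\le\Sigma-(m-1)\lambda.$$

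By convexity, (2) and (6),

$$f(x)-f(z)\le\gamma^T(z-x)=\sum_{i\in T}R_i\Big(\frac{z_i}{x_i}-1\Big)-\Sigma\le\Big(m-\frac\beta p\Big)\lambda-\Sigma.$$

Together, these give $f(x)+\beta\rho\Phi(x,y)-f(z)\le(1-\beta/p)(m\lambda-\Sigma)\le0$, which is (7).

By (7) and the descent assumption, $x^k\in\mathcal L$ implies $x^{k+1}\in\mathcal L$. Since $\mathcal L$ is compact, (7) also gives $\Phi(x^k,y^k)\to0$. □

In Example 3.8, the hypotheses on $\mathcal L$ hold at the global minimizer with $M=2$, $p=3$ and $\beta=2$.

## 5 Necessity of logarithmic level curves

We now drop the assumption that $\phi$ has a profile. Instead, we assume that $\phi$ is infinitely differentiable on $(0,\infty)\times(0,1)$. For the penalty method we also assume that $\phi_{yy}>0$ on this set and that $\phi_y(x,0)=0$ for $x\geq0$. We put

$$\chi=\phi\quad\text{(regularization method)},\qquad\chi=\phi_y\quad\text{(penalty method)}.$$

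In both cases, $\chi$ is continuous on $[0,\infty)\times[0,1]$, vanishes exactly on the axes, and satisfies $\chi_y>0$ in the interior. For $0<t<\chi(x,1)$, the equation $\chi(x,\eta)=t$ thus defines a smooth function $\eta(x,t)\in(0,1)$.

**Theorem 5.1** *Under these assumptions, let the method be $M$-faithful. Fix $x_0\in(0,M/2)$ and put $\eta_0(t)=\eta(x_0,t)$, which tends to $0$ as $t\downarrow0$. Then:*

a) *For every sufficiently small $t>0$ there is $h(t)>0$ such that*

$$\eta(x,t)=\eta_0(t)+h(t)\ln(x_0/x)$$

*for all $x\in(0,M/2)$ at which the right-hand side is at most $1-2\eta_0(t)$.*

b) *$M$ is finite.*

c) *There are no constants $C,N>0$ with $(xy)^N\le C\phi(x,y)$ on $[0,x_0]\times[0,1]$.*

*Proof* We only use instances with $n=3$, $S=2$ and $c>0$. For $x\in(0,\infty)^3$, there is a unique $\tau(x)>0$ such that the numbers $y_i(x)=\eta(x_i,\tau(x))$ sum to $1$. By the implicit function theorem, $\tau$ is smooth. Put $\omega_i(x)=\omega(x_i,y_i(x))>0$ and

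$$F_i(x,\delta)=a_i(c_i-x_i)-\delta\,\omega_i(x),\qquad i=1,2,3.$$

Let $\mathcal Z$ be the zero set of $F$ in $(0,\infty)^3\times[0,\infty)$, and let $\mathcal Z_0$ be its component containing $(c,0)$. On $\mathcal Z$ we have $x\le c$. The only point of $\mathcal Z$ with $\delta=0$ is $(c,0)$, and there $D_xF=-\operatorname{diag}(a)$ is invertible.

A zero with $\delta>0$ gives the KKT point $(x,y(x))$, with $r=1/\tau(x)$ for the regularization method and $r=\delta/\tau(x)$ for the penalty method. For the regularization method, also $(c,r)\in\mathcal K$ for all $r\le1/\tau(c)$. Hence $(x,\delta)\mapsto(x,r)$ maps $\mathcal Z_0$ into the main branch.

Call the data a *tie* if $c\in(0,M)^3$, $c_1\neq c_2$ and $a_1c_1^2=a_2c_2^2<a_3c_3^2$.

*Step 1: For every tie, $\mathcal Z_0$ contains a point at which $D_{(x,\delta)}F$ is not surjective.*

Suppose not. Then $\mathcal Z_0$ is a connected one-dimensional manifold with exactly one boundary point, so it is not compact [16]. It is closed in $(0,\infty)^3\times[0,\infty)$, and $\delta=a_1(c_1-x_1)/\omega_1(x)$ is bounded as long as $x$ stays in a compact subset of $(0,\infty)^3$. Hence there are $(x^k,\delta^k)\in\mathcal Z_0$ with $x_i^k\to0$ for some $i$.

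The corresponding parameters $r^k$ tend to infinity. For the regularization method, this holds because $\tau(x^k)=\chi(x_i^k,y_i^k)\to0$. For the penalty method, $\rho^k\phi_x(x_i^k,y_i^k)\to a_ic_i$ while $\phi_x(x_i^k,y_i^k)\to0$.

Take $\bar r$ from Definition 2.5 for a compact neighbourhood of the tie, and fix $k$ with $r^k>\bar r$. The point $(x^k,\delta^k)$ is joined to $(c,0)$ by a compact arc of regular zeros. By the implicit function theorem, applied in finitely many neighbourhoods covering this arc, the arc persists under small changes of $a_1$.

A small increase of $a_1$ makes $\{1,3\}$ the unique optimal support, and a small decrease makes it $\{2,3\}$. Letting the change tend to zero, faithfulness gives

$$x_2^k\le\min\{x_1^k,x_3^k\},\qquad x_1^k\le\min\{x_2^k,x_3^k\}.$$

Thus $x_1^k=x_2^k$ for large $k$, and this common value tends to $0$. By symmetry, $\omega_1(x^k)=\omega_2(x^k)$, so $a_1(c_1-x_1^k)=a_2(c_2-x_2^k)$. In the limit, $a_1c_1=a_2c_2$. Together with $a_1c_1^2=a_2c_2^2$, this contradicts $c_1\ne c_2$.

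*Step 2: For almost every tie, the point from Step 1 satisfies $x_1=c_1/2$ and $x_2=c_2/2$.*

Parametrize the ties by $\pi=(G,c_1,c_2,c_3,a_3)$, where $a_i=G/c_i^2$ for $i=1,2$. The parameter ranges over an open set. With the unit vectors $e_i$,

$$\partial_GF=\frac{c_1-x_1}{c_1^2}e_1+\frac{c_2-x_2}{c_2^2}e_2,\qquad\partial_{c_i}F=\frac{G(2x_i-c_i)}{c_i^3}e_i\ \ (i=1,2),\qquad\partial_{c_3}F=a_3e_3.$$

Let $W$ be the open set of all $(x,\delta,\pi)$ with $\delta>0$ and $(x_1,x_2)\ne(c_1,c_2)/2$. At a zero of $F$ in $W$, both coefficients of $\partial_GF$ are positive, and at least one of $\partial_{c_1}F$ and $\partial_{c_2}F$ is nonzero. The four vectors therefore span $\mathbb R^3$, and the zeros in $W$ form a smooth manifold.

By Sard's theorem [16], almost every $\pi$ is a regular value of the projection of this manifold to the parameters. For such $\pi$, the derivative $D_{(x,\delta)}F$ is surjective at every zero in $W$. The point from Step 1 has $\delta>0$ and lies outside $W$, which proves the claim.

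At this point, $\delta x_i\omega_i(x)=a_ix_i(c_i-x_i)=G/4$ for $i=1,2$. Hence

$$x_1\omega_1(x)=x_2\omega_2(x).\tag{8}$$

*Step 3: Identity (8) holds on all of $(0,M/2)^3$.*

Fix $\bar x$ in this cube and a small $\varepsilon>0$. Consider the ties with

$$1<G<2,\qquad|c_i-2\bar x_i|<\varepsilon\ \ (i=1,2),\qquad\varepsilon<c_3-\bar x_3<2\varepsilon.$$

Suppose that $(x,\delta)\in\mathcal Z$ and $x_3=\bar x_3$. Then $\max\{y_1(x),y_2(x)\}$ has a positive lower bound that is independent of $a_3$. Otherwise, along a sequence, $y_3\to1$ and $\chi(\bar x_3,y_3)=\chi(x_1,y_1)\to0$, which is impossible. By (1), $\omega_3\le C\max\{\omega_1,\omega_2\}$ with a constant $C$ independent of $a_3$. Consequently,

$$a_3\varepsilon<\delta\omega_3\le C\max\{a_1c_1,a_2c_2\},$$

which fails for large $a_3$.

For large $a_3$, connectedness thus gives $\bar x_3<x_3\le c_3$ on $\mathcal Z_0$. Step 2 now provides a point $x$ with $\|x-\bar x\|_\infty<2\varepsilon$ that satisfies (8). By continuity, (8) holds at $\bar x$.

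*Step 4: Proof of a) and b).*

Consider the open set

$$\Omega=\{(x,t):\ 0<x<M/2,\quad0<t<\chi(x_0,1/3),\quad t<\chi(x,1-2\eta_0(t))\}.$$

It contains $(x_0,t)$ for all $0<t<\chi(x_0,1/3)$. For $(x,t)\in\Omega$, the number $y_3=1-\eta(x,t)-\eta_0(t)$ lies in $(\eta_0(t),1)$. Since $\chi(0,y_3)=0<t<\chi(x_0,y_3)$, there is $x_3\in(0,x_0)$ with $\chi(x_3,y_3)=t$. Then $\tau(x,x_0,x_3)=t$, and (8) yields

$$x\,\omega(x,\eta(x,t))=A(t):=x_0\,\omega(x_0,\eta_0(t))\qquad\text{on }\Omega.$$

For the regularization method, $\partial_x\eta=-\omega=-A(t)/x$. For the penalty method, the identity reads $x\phi_x(x,\eta(x,t))=tA(t)$. Differentiating in $t$ and using $\partial_t\eta=1/\phi_{yy}$, we obtain

$$\partial_x\eta=-\phi_{xy}/\phi_{yy}=-(tA(t))'/x.$$

In both cases, $\partial_x\eta=-h(t)/x$ on $\Omega$ for some function $h$.

Fix $t$, and let $J$ be the component of $\{x:(x,t)\in\Omega\}$ containing $x_0$. On $J$ we have $\eta=\eta_0+h\ln(x_0/x)$. Since $\chi(0,\cdot)=0$, the left endpoint of $J$ is positive, and there $\eta=1-2\eta_0>\eta_0$. Hence $h>0$. Then $\eta$ decreases in $x$, so the right endpoint of $J$ is $M/2$. This proves a). Since $\eta$ is positive on $J$, it also proves b).

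*Step 5: Proof of c).*

For fixed $y\in(0,1/2]$ and small $t$, part a) shows that

$$x_t(y):=x_0\exp\big(-(y-\eta_0(t))/h(t)\big)\quad\text{satisfies}\quad\chi(x_t(y),y)=t.$$

As $t\downarrow0$, we must have $x_t(1/2)\to0$, and so $h(t)\to0$.

For both methods, $\phi\le\chi$ and $\chi(x,1/2)\le2\phi(x,1)\le C'x$ for $0\le x\le x_0$. For the penalty method, these estimates use convexity in $y$. An inequality as in c) would therefore give

$$(x_t(y)\,y)^N\le Ct\le CC'x_t(1/2).$$

Take logarithms, multiply by $h(t)$, and let $t\downarrow0$. This gives $Ny\ge1/2$, which is false for small $y$. □

**Corollary 5.2** *Let $\phi$ satisfy the assumptions of this section. If $\phi$ is semialgebraic, or real analytic near $\mathbb R\times[0,1]$, then the method is not $M$-faithful for any $M$.*

*Proof* We use the Łojasiewicz inequality [17, Theorem 6.4]: continuous subanalytic functions $\phi_1,\phi_2$ on a compact set with $\phi_1^{-1}(0)\subseteq\phi_2^{-1}(0)$ satisfy $|\phi_2|^N\le C|\phi_1|$ for some $C,N>0$. With $\phi_1=\phi$ and $\phi_2=xy$, this contradicts Theorem 5.1 c). □

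The second family proposed in [4, Theorem 3.3] consists of the Kanzow–Kleinmichel functions

$$\phi(x,y)=\Big(|x|+y-\sqrt{(|x|-y)^2+\zeta|x|y}\Big)^2,\qquad0<\zeta<4.$$

Corollary 5.2 covers them as regularization functions. They are not convex in $y$, so their use as penalty terms needs a separate argument.

**Proposition 5.3** *Consider the penalty method with a Kanzow–Kleinmichel function, for (DIAG) with $n=2$ and $S=1$. Fix $a>0$ and $\hat c>0$, and let $c=\varepsilon\hat c$. For small $\varepsilon$, the main branch has ends with both supports $\{1\}$ and $\{2\}$. Hence the method is not $M$-faithful for any $M$.*

*Proof* Put $y_2=1-y_1$. Apply Browder's theorem to the projected gradient map of $f+\rho\Phi$ on

$$(x_1,x_2,y_1)\in[c_1/2,c_1]\times[0,c_2]\times[0,c_1].$$

Fixed points with $\rho=0$ have $x=c$. We show that fixed points with $\rho>0$ are interior if $\varepsilon$ is small, uniformly in $\rho$.

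The derivative in $x_2$ is negative at $0$ and positive at $c_2$. So $x_2$ is interior, and $\gamma_2=a_2(c_2-x_2)=O(\varepsilon)$. Since $\phi$ is the square of a Lipschitz function vanishing at $x=0$, we have $\phi_x(x_2,y_2)=O(\varepsilon)$. Condition 2.1 C) gives $1/\omega(x_2,y_2)=o(1)$, so $0<\phi_y(x_2,y_2)=o(\varepsilon)$.

On the other hand, $\phi_y(x_1,0)=0$. Moreover, $\phi$ is homogeneous of degree two, so $\phi_y(x_1,c_1)=c_1\phi_y(x_1/c_1,1)$ is at least a positive multiple of $\varepsilon$. Hence $y_1$ is interior, and $\phi_y(x_1,y_1)=\phi_y(x_2,y_2)$.

By homogeneity and (1), $\omega(x_1,y_1)$ is bounded. It follows that

$$0<\gamma_1=\gamma_2\,\omega(x_1,y_1)/\omega(x_2,y_2)=o(\varepsilon),$$

so $x_1$ is interior as well.

The fixed points are thus KKT points. For every $\rho$, the main branch therefore contains a point with $x_1\ge c_1/2$, and it has an end with support $\{1\}$. Exchanging the indices gives the other end. □

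## 6 Conclusions

The function $\phi$ has no influence on the stationarity result of [4], but it decides which local minimizer is reached. None of the functions proposed there sorts diagonal quadratic problems correctly. The logarithmic functions of Section 4 do so on any prescribed box. Under the assumptions of Section 5, faithfulness forces both their shape and the restriction to a box.

Faithfulness has a price, since Theorem 5.1 c) excludes a Hölder error bound. For $S=n-1$, the logarithmic penalty satisfies $\min_{y\in Y}\Phi(x,y)=\prod_iv(|x_i|)^p$, so we expect the required penalty parameters to grow exponentially with $S$. The penalty terms $x^2y^q$, with loss factor $\kappa^{1/q}$, offer a compromise. We have not carried out numerical experiments. It remains open whether Theorem 5.1 extends to all penalty terms that are nonconvex in $y$, and whether it holds without the local uniformity in Definition 2.5.
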